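# One Prediction Suffices: Safe Adversarial Policies from Opponent Imitation in Two-player Competitive Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial policy imitation learning, an adversary chooses its move from the current state and one action sampled from an imitator of the victim. Against a fixed victim, this sample cannot raise the optimal return. We ask what it is worth when the adversary is frozen and only the imitator follows the victim.

For every finite Markov game we give one explicit memoryless policy: the minimax strategy, reweighted by its Q-value against the predicted action. With an exact imitator it is safe, meaning that its expected return never falls below the value of the game. Against every stationary victim, it earns an $\Omega(1/(k+1))$ fraction of the gain of any safe adversary with unlimited memory and $k$ predictions per step. The constant depends only on the game, and the order in $k$ is tight. Thus a victim can be safely beaten with one prediction per step, or with no finite number.

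In deterministic win–lose games of finite length and positive value, the policy surely beats every deterministic victim. Its loss is at most linear in the imitator's KL error. Exact safety also survives the deliberate bias of the "enhanced" imitator, whatever the weight of that bias.

## 1 Introduction

An adversarial policy defeats a victim agent by acting in a shared environment [2]. Bui, Mai and Nguyen [1] add an imitator to this attack. At each step the imitator samples a predicted victim action $\tilde b$, and the adversary plays from a policy $\pi(a\mid s,\tilde b)$.

If the victim is fixed and stationary, the adversary faces a Markov decision process. The prediction is then only private randomness, and it cannot improve the optimal return. It can matter when the victim changes. In [1] this case is illustrated with rock-paper-scissors: an adversary trained against "rock" never wins against "scissors". Yet their architecture contains a remedy. Suppose the adversary plays the move that beats the prediction, and the imitator tracks the victim's mixed strategy $q$. The winning rate is then $\sum_b q(b)^2$. This is at least the value $1/3$, exceeds it for every non-uniform victim, and equals $1$ for every deterministic victim.

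Does every Markov game have such a policy, and how much better could one do with memory and more predictions? There are two difficulties. Best responding to a sample is unsafe in general. Moreover, a competing adversary can combine evidence across states and spend earlier winnings on later risks.

We make three contributions. (i) We construct a one-prediction policy that is safe in every game, and bound the effect of imitation error. (ii) We determine the largest safe gain against each stationary victim up to a constant factor, for each fixed number of predictions. Our policy attains it for all victims simultaneously. (iii) We extend the guarantees to trained imitators, including the enhanced imitator of [1], and to a single recorded play of the victim. Exactly solved games then show which parts cannot be improved.

## 2 Related Work

**Safe opponent exploitation.** Ganzfried and Sandholm [4] show that safe departures from equilibrium in repeated play require the opponent to have *gifts*, which are actions that lose against some minimax strategy. Rock-paper-scissors has none. Other methods allow a loss budget [5, 6], guarantee the value with high probability [7], or risk a constant total loss [8]. The recent method of Li and Huang [9] certifies each deployed strategy against a prescribed budget.

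Our information model differs, since the adversary receives samples of the victim's policy. In this model we obtain zero expected loss without gifts or a detection phase, and a matching upper bound for all safe adversaries. The unfixed-victim bound of [1] re-optimizes the adversary for each victim, so it does not address a frozen policy.

**Sampling and simulating opponents.** Work on commitment studies followers who best respond to finitely many samples [10, 11]. Such a follower can fall below the value of a zero-sum game [11, Example 1]. Simulation games [12] reveal either the realized action or the whole mixed strategy. An independent sample reveals neither.

**Payoff reweighting.** Multiplying probabilities by payoffs is the classical selection step [13, 14]. It reappears in policy search [15] and is related to expedient learning rules [16]. For a completely mixed matrix game and an exact imitator, our safety inequality reduces to Fisher's variance identity, and we claim no novelty for that identity. To our knowledge, the general guarantee and the comparison with all safe adversaries are new.

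## 3 Prediction-Conditioned Policy Framework

The game has a finite state set $S$, finite action sets $A$ for the adversary and $B$ for the victim, a transition kernel $P$, an initial state $s_0$ and a discount factor $\gamma\in(0,1)$. The adversary's reward is $r(s,a,b)\in[0,1]$. After rescaling, this covers the reward difference optimized in [1]. Put $R=1/(1-\gamma)$.

By Shapley's theorem [17], the minimax value $V(s)$ is the value of the matrix game
$$Q_s(a,b)=r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)V(s')\in[0,R].$$
Let $G_s=Q_s-V(s)$, and extend both matrices bilinearly to mixed actions. Every matrix game has a strictly complementary pair of optimal strategies [18]. We fix such a pair $x_s,y_s$, with supports $I_s,J_s$. This means
$$G_s(x_s,b)\ge0\ \text{ with equality iff } b\in J_s,\qquad G_s(a,y_s)\le0\ \text{ with equality iff } a\in I_s.\tag{1}$$
The victim's actions outside $J_s$ are the *gifts* at $s$.

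A *history* is a sequence $h_t=(s_0,a_0,b_0,\dots,s_t)$ whose transitions have positive probability under $P$. A *victim* $q$ and an *imitator* $p$ assign distributions $q_t,p_t$ on $B$ to each history $h_t$. For a stationary victim we write $q_s$.

A *$k$-prediction adversary* $\sigma$ privately receives $k$ independent draws from $p_t$ at step $t$. Its mixed action may depend on $h_t$ and all predictions so far. The victim independently draws $b_t$ from $q_t$. The *gain* $g_\sigma(p,q)$ is the expected discounted return minus $V(s_0)$. Telescoping the values gives
$$g_\sigma(p,q)=\mathbb E\sum_{t\ge0}\gamma^tG_{s_t}(a_t,q_t).\tag{2}$$
Write $g_\sigma(q)=g_\sigma(q,q)$. We call $\sigma$ **safe** if $g_\sigma(q)\ge0$ for every victim $q$, stationary or not.

For two distributions, define the fidelity and the squared Hellinger distance by
$$F(p,q)=\Big(\sum_b\sqrt{p(b)q(b)}\Big)^2,\qquad H^2(p,q)=\sum_b\Big(\sqrt{p(b)}-\sqrt{q(b)}\Big)^2.$$
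We use the standard inequalities $1-F\le H^2$ and $\mathrm{TV}^2\le H^2\le\mathrm{KL}$, where $\mathrm{TV}$ is half the $\ell_1$ distance.

## 4 Safe Play with a Victim Imitator

We first define the policy and analyze one step. We then bound the effect of imitation error over the whole game. All proofs are in the appendix.

### 4.1 The Reweighted Minimax Policy

Our adversary is
$$\pi^\circ(a\mid s,\tilde b)=x_s(a)\,\frac{Q_s(a,\tilde b)}{Q_s(x_s,\tilde b)},\tag{3}$$
where the ratio is read as $1$ if its denominator is zero. Denote its gain by $g^\circ$. For distributions $p,q$ on $B$, its one-step gain is
$$\ell_s(p,q)=\sum_{b,a}p(b)\,\pi^\circ(a\mid s,b)\,G_s(a,q).$$

**Lemma 1.** *For every state $s$ and all distributions $p,q$ on $B$:*

*(a)* $\displaystyle V(s)+\ell_s(p,q)\ge\Big(\sum_b\sqrt{p(b)\,q(b)\,Q_s(x_s,b)}\Big)^2\ge V(s)F(p,q)$;

*(b)* $\ell_s(p,q)\ge\frac12\ell_s(q,q)-3RH^2(p,q)$.

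An individual prediction may lead to an expected payoff below the value. The proof shows that, with an exact imitator, even the harmonic mean of these payoffs is at least the value.

### 4.2 Effects of the Imitation Error

Let $\mathcal E(p,q)=\mathbb E\sum_t\gamma^tH^2(p_t,q_t)$, with the expectation taken along the play of $\pi^\circ$.

**Theorem 2.** *For every imitator and victim, $g^\circ(p,q)\ge-R\,\mathcal E(p,q)$. In particular, $\pi^\circ$ is safe. If the KL divergence between $p_t$ and $q_t$ is always at most $\epsilon$, then $g^\circ(p,q)\ge-\epsilon/(1-\gamma)^2$.*

The experiments in [1] report the winning rate and the winning-plus-tie rate. Each is an objective with two outcomes, for which more is true. The next statement is undiscounted, with $V$ and $Q$ defined by backward induction.

**Theorem 3.** *Suppose transitions are deterministic and every play ends within $n$ steps, with payoff $1$ for a win and $0$ otherwise. Let $V(s_0)>0$.*

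*(a) The policy $\pi^\circ$ wins whenever all its predictions are correct. With an exact imitator, it therefore surely beats every deterministic victim.*

*(b) If $F(p_t,q_t)\ge F_0$ at every history, it wins with probability at least $V(s_0)F_0^{\,n}$.*

## 5 Adversarial Policy Optimality

### 5.1 Comparison with All Safe Adversaries

Define the set of *equalizers*
$$Z_s=\{z\in\Delta(B):G_s(a,z)=0\text{ for all }a\in I_s\}.$$
It contains $y_s$. Each member has $G_s(x_s,z)=0$, so by (1) it is supported on $J_s$. For a distribution $q$ on $B$, put
$$\theta_s(q)=q(B\setminus J_s),\qquad\delta_s(q)=\min_{z\in Z_s}\mathrm{TV}(q,z),\qquad e_s(q)=\theta_s(q)+\delta_s(q)^2\le2.$$
Thus $e_s$ counts gifts linearly and imbalance quadratically.

A history $h_t$ is *regular* if $a_l\in I_{s_l}$ and $b_l\in J_{s_l}$ for all $l<t$. It is *simple* if it repeats no state. For a stationary victim, define
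$$W_q(h_t)=\prod_{l<t}q_{s_l}(b_l)P(s_{l+1}\mid s_l,a_l,b_l),\qquad\Lambda(q)=\max_{h_t\text{ regular and simple}}W_q(h_t)\,e_{s_t}(q_{s_t}).$$

**Theorem 4 (main result).** *There are constants $c,C>0$, depending only on the game and the fixed strategies $x_s$, such that the following hold for every stationary victim $q$.*

*(a) For every imitator $p$,*
$$g^\circ(p,q)\ge c\,\Lambda(q)-4R\,\mathcal E(p,q).$$

*(b) For every $k\ge0$ and every safe $k$-prediction adversary $\sigma$,*
$$g_\sigma(q)\le C(k+1)\Lambda(q).$$

The adversary in (b) may be designed for the particular victim $q$, provided it stays safe against all others.

To prove (b), we show that safety imposes two constraints. The adversary cannot leave $I_s$ before it has seen a gift, whether played or predicted. If its predictions come from equalizers, its average action must also make the victim indifferent on $J_s$. Without gifts, it can therefore profit only by detecting an imbalance and then meeting one. Each contributes a factor $\delta$, which explains the square in $e_s$.

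**Corollary 5.** *For every safe $k$-prediction adversary $\sigma$ and stationary victim $q$,*
$$g^\circ(q)\ge\frac{c}{C(k+1)}\,g_\sigma(q).$$
*Hence $\pi^\circ$ has positive gain whenever any safe adversary does. If the victim's optimal strategy in each $Q_s$ is unique, this happens exactly when $q$ differs from $y$ at a state reachable under $(x,y)$.*

### 5.2 Integration of a Trained Imitator

We now freeze $\pi^\circ$ and train only the imitator. Let $p$ and $q$ be stationary. Let $\rho^{p,p'}$ be the normalized discounted distribution of states and victim actions when $\pi^\circ$, fed by $p$, plays against $p'$.

We take GAIL [3] in its usual Jensen–Shannon form, with an optimal discriminator and no entropy term. The enhanced imitator of [1] also minimizes the adversary's return, holding the adversary's policy fixed. With a weight $\beta>0$, its loss is
$$\mathcal L_p(p')=\mathrm{JS}(\rho^{p,p'},\rho^{p,q})+\beta\,g^\circ(p,p').$$
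Call $p$ *settled* if $\mathcal L_p(p)\le\mathcal L_p(q)$. This holds whenever $p$ minimizes $\mathcal L_p$. A settled imitator can be far from the victim when $\beta$ is large.

**Theorem 6.** *Let $\epsilon=\mathrm{JS}(\rho^{p,p},\rho^{p,q})$.*

*(a) For every stationary $p$, $\;g^\circ(p,q)\ge c\Lambda(q)-64R^2\epsilon$.*

*(b) For every $\beta>0$ and every settled $p$,*
$$g^\circ(p,q)\ge\max\Big\{\frac{\epsilon}{\beta},\ \frac{c\,\Lambda(q)}{1+64R^2\beta}\Big\}\ge0.$$

*(c) If $q$ has full support at every state, some $p$ minimizes $\mathcal L_p$.*

So the enhancement preserves exact safety and, up to the displayed factor, the optimality in Corollary 5.

A single demonstration can also replace the imitator. Record the first $|S|$ steps $(\tilde s_t,\tilde b_t)$ of an independent play of the victim against $x$. In the real game, play $\frac12x_{s_t}+\frac12\pi^\circ(\cdot\mid s_t,\tilde b_t)$ if $t<|S|$ and $s_t=\tilde s_t$. Otherwise play $x_{s_t}$.

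**Proposition 7.** *There is $c'>0$ such that, against every stationary victim $q$, this adversary has gain at least $c'\Lambda(q)^2$, averaged over the recording.*

## 6 Evaluation

We test the sharpness of the results on games that can be solved exactly. A matrix game is viewed as one step followed by an absorbing state with zero reward.

### 6.1 Number of Predictions

Consider the matrix
$$\frac12\begin{pmatrix}1&1&2\\2&0&2\end{pmatrix}.$$
Its value is $1/2$, with $I=\{1\}$ and $J=\{1,2\}$. Against $q=(q_1,q_2,q_3)$ we have $g^\circ(q)=q_3/2$.

For $k\ge1$, let $\sigma$ play row 2 exactly when its predictions consist of one 3 and $k-1$ ones. Then
$$g_\sigma(q)=\frac{q_3}{2}\Big[1+kq_1^{k-1}(q_1-q_2)\Big].$$
This is nonnegative because $kq_1^{k-1}q_2\le(q_1+q_2)^k\le1$, so $\sigma$ is safe. As $q\to(1,0,0)$ with $q_3>0$, the ratio $g_\sigma/g^\circ$ tends to $k+1$. By Corollary 5, no safe one-prediction policy beats $\pi^\circ$ by more than a constant factor. The order $k$ is therefore unavoidable for all of them.

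The limiting victim $(1,0,0)$ is exploitable by row 2, yet it has $\Lambda=0$. No finite number of predictions exploits it safely.

### 6.2 Dependence on the Game

Let the adversary open one of $m$ doors, behind which the victim chooses the payoff $0$ or $1$. The value is zero, so every policy is safe. Consider $m$ victims who act alike at the start, the $i$-th of whom pays only behind door $i$. Any adversary opens some door with probability at most $1/m$. Thus no policy satisfies Corollary 5 with a universal constant.

### 6.3 Imitation Error and Ties

Suppose the adversary must win $n$ consecutive rounds of matching pennies. A one-prediction policy satisfying Theorem 3(a) must copy each prediction until one is wrong. Take $p=(\lambda,1-\lambda)$ and $q=(1-\lambda,\lambda)$ in every round. The winning probability is
$$(2\lambda(1-\lambda))^n=V(s_0)F(p,q)^n.$$
So no such policy improves Theorem 3(b), for any $n$ or $F_0$.

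For $n=1$ and $\lambda=\frac12+\eta$, the KL error is $\Theta(\eta^2)$ as $\eta\downarrow0$. Our policy loses $2\eta^2$, whereas best responding to the imitator's whole distribution loses $\eta$.

Finally, Theorem 3 needs two outcomes. For any tie payoff $\tau\in(0,1)$, the game $\begin{pmatrix}1&0\\\tau&1\end{pmatrix}$ has value $1/(2-\tau)$. A one-prediction policy that surely beats both deterministic victims earns $(2+\tau)/4$ against the uniform victim, which is less than the value.

## 7 Conclusion

One sampled prediction lets a frozen, memoryless adversary keep the minimax guarantee while exploiting every stationary victim that sampling can safely exploit. Memory and $k$ predictions improve its gain by at most a factor $O(k+1)$.

The results assume a finite game with known minimax Q-values, and predictions made at the current history. Safety holds in expectation. Our constants can be exponentially poor in the number of states, and we have not optimized them or tested the policy with function approximation.

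# Appendix

## A Missing Proofs

When one state is fixed, we drop it from the notation and write
$$v=V(s),\qquad w_b=Q(x,b)\ge v,\qquad u_a=Q(a,q),\qquad m_b=\sum_a\pi^\circ(a\mid s,b)\,u_a\in[0,R].$$
Then $v+\ell(p,q)=\sum_bp_bm_b$.

### A.1 Proof of Lemma 1

Let $A^+=\{a:u_a>0\}$ and $B^+=\{b:q_bw_b>0\}$. For $b\in B^+$ we have $Q(a,b)=0$ whenever $a\notin A^+$. Cauchy–Schwarz gives
$$w_b^2\le\Big(\sum_{a\in A^+}x_aQ(a,b)u_a\Big)\Big(\sum_{a\in A^+}\frac{x_aQ(a,b)}{u_a}\Big)=w_bm_b\sum_{a\in A^+}\frac{x_aQ(a,b)}{u_a}.$$
Hence $m_b>0$ on $B^+$. Multiplying by $q_b/(w_bm_b)$ and summing yields
$$\sum_{b\in B^+}\frac{q_bw_b}{m_b}\le\sum_{a\in A^+}x_a\le1.\tag{4}$$
By Cauchy–Schwarz again,
$$\Big(\sum_b\sqrt{p_bq_bw_b}\Big)^2\le\Big(\sum_{b\in B^+}p_bm_b\Big)\Big(\sum_{b\in B^+}\frac{q_bw_b}{m_b}\Big)\le v+\ell(p,q).$$
Together with $w_b\ge v$, this proves (a).

For (b), put $\ell=\ell(q,q)\ge0$. If $v>0$, then $B^+$ is the support of $q$, and (4) gives
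$$\sum_{b\in B^+}q_b\frac{(m_b-v)^2}{m_b}=(v+\ell)-2v+v^2\sum_{b\in B^+}\frac{q_b}{m_b}\le\ell.$$
Thus $\sum_bq_b(m_b-v)^2\le R\ell$. If $v=0$, the same bound follows from $m_b^2\le Rm_b$. With $\eta_b=\sqrt{p_b}-\sqrt{q_b}$ and $H^2=H^2(p,q)$, we obtain
$$\ell(p,q)-\ell=\sum_b(2\sqrt{q_b}\,\eta_b+\eta_b^2)(m_b-v)\ge-2\sqrt{R\ell H^2}-RH^2\ge-\tfrac12\ell-3RH^2.\qquad\square$$

### A.2 Proof of Theorem 2

Conditioning on $h_t$ in (2) gives
$$g^\circ(p,q)=\mathbb E\sum_t\gamma^t\ell_{s_t}(p_t,q_t).\tag{5}$$
By Lemma 1(a), $\ell_s\ge-V(s)(1-F)\ge-RH^2$. The remaining claims follow by taking $p=q$ and by using $H^2\le\mathrm{KL}$. $\square$

### A.3 Proof of Theorem 3

Let $X_t=V(s_t)$ while the game runs, and let $X_t$ be the final payoff afterwards. While the game runs, determinism gives $X_{t+1}=Q_{s_t}(a_t,b_t)$.

If $X_t>0$, the denominator in (3) is positive, so the chosen action satisfies $Q_{s_t}(a_t,\tilde b_t)>0$. A correct prediction therefore gives $X_{t+1}>0$. If all predictions are correct, then $X_n>0$, which proves (a).

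Lemma 1(a) gives $\mathbb E[X_{t+1}\mid h_t]\ge F_0X_t$. Iterating proves (b). $\square$

### A.4 Proof of Theorem 4(a)

**Step 1: one state.** We find $c_1>0$ such that
$$\ell_s(q,q)\ge c_1e_s(q)\qquad\text{for all }s\text{ and all }q\in\Delta(B).\tag{6}$$
Fix $s$, and write $\ell=\ell_s(q,q)$ and $\theta=\theta_s(q)$. Choose $w_*>v$ with $w_b\ge w_*$ for every gift $b$.

Suppose $v>0$. Lemma 1(a) gives
$$\ell\ge\big(\sqrt v+(\sqrt{w_*}-\sqrt v)\theta\big)^2-v\ge2\sqrt v(\sqrt{w_*}-\sqrt v)\,\theta.$$
Since $w_b=v$ on $J$, we also have
$$v+\ell\ge\sum_{b\in J}q_bm_b\ge\frac1v\sum_ax_au_a(u_a-R\theta)\ge\frac1v\Big(\sum_ax_au_a^2-R^2\theta\Big).$$
Using $\sum_ax_au_a\ge v$, we conclude that
$$\sum_ax_a(u_a-v)^2\le v\ell+R^2\theta.\tag{7}$$

Suppose $v=0$. Lemma 1(a) gives $\ell\ge w_*\theta^2$. For $b\in J$ the policy plays $x$, so $m_b=Q(x,q)\ge w_*\theta$. Hence also $\ell\ge(1-\theta)w_*\theta$. Averaging the two bounds gives $\ell\ge w_*\theta/2$. Inequality (7) still holds, because $\sum_ax_au_a^2\le R\,Q(x,q)\le R^2\theta$.

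In both cases, $\theta$ and $\max_{a\in I}(u_a-v)^2$ are at most a constant times $\ell$. Hoffman's bound [19] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. Applied to $Z_s$, it gives $\delta_s(q)\le K\max_{a\in I}|u_a-v|$, with $K$ independent of $q$. This proves (6).

**Step 2: reaching the weakness.** For $a\in I_s$, the function $p\mapsto\sum_bp(b)\pi^\circ(a\mid s,b)$ is linear. It equals $x_s(a)$ on $Z_s$, whether $V(s)>0$ or $V(s)=0$. Put $\kappa=\frac12\min_{s,\,a\in I_s}x_s(a)$. There is therefore $\delta_0\in(0,1]$ such that, whenever $\delta_s(p)<\delta_0$, each action in $I_s$ is played with probability at least $\kappa$.

Let $\phi(h_t)=e_{s_t}(q_t)+H^2(p_t,q_t)$ and $c_2=\min\{c_1/2,1\}$. By (5), (6) and Lemma 1(b),
$$g^\circ(p,q)+4R\,\mathcal E(p,q)\ge c_2\,\mathbb E\sum_t\gamma^t\phi(h_t).\tag{8}$$

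Take a history $h_n$ attaining $\Lambda(q)$, so that $n<|S|$. Let $l$ be the first index along it with $\delta_{s_l}(p_l)\ge\delta_0$, or $l=n$ if there is none. The prefix $h_l$ occurs with probability at least $\kappa^{|S|}W_q(h_n)$.

If $l<n$, then $\delta_0\le\delta_{s_l}(q_l)+H(p_l,q_l)$, and so $\phi(h_l)\ge\delta_0^2/2$. If $l=n$, then $\phi(h_l)\ge e_{s_n}(q_{s_n})$. Since $e\le2$, both cases give $\phi(h_l)\ge\delta_0^2e_{s_n}(q_{s_n})/4$. Keeping only this prefix in (8) proves the claim with $c=c_2(\gamma\kappa)^{|S|}\delta_0^2/4$. $\square$

### A.5 Proof of Theorem 4(b)

Fix the stationary victim $q$. Abbreviate $\theta_s(q_s),\delta_s(q_s),e_s(q_s)$ to $\theta(s),\delta(s),e(s)$. Let $N$ be the number of regular simple histories, and put $\Lambda_t=N(t+1)^{|S|}\Lambda(q)$.

**Lemma A.1.** *However the adversary plays against $q$,*
$$\mathbb E\big[\mathbf 1\{h_t\text{ regular}\}\,e(s_t)\big]\le\Lambda_t.$$

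*Proof.* Deleting loops from a regular $h_t$ leaves a regular simple history $\bar h$ ending at $s_t$. Its transitions occur in $h_t$ at increasing times. Fix $\bar h$ and these times. By successive conditioning, the transitions all occur at those times with probability at most $W_q(\bar h)$. There are $N$ choices of $\bar h$ and at most $(t+1)^{|S|}$ choices of times. Each choice contributes at most $\Lambda(q)$. $\square$

For a history $h=h_t$ and nonnegative measures $\mu_0,\dots,\mu_t$ on $B^k$, define
$$\Psi_h(\mu_0,\dots,\mu_t;a)=\sum_{\xi_0,\dots,\xi_t\in B^k}\ \prod_{l\le t}\mu_l(\xi_l)\prod_{l<t}\sigma(a_l\mid h_l,\xi_{\le l})\cdot\sigma(a\mid h_t,\xi_{\le t}).$$
This expression is multilinear and monotone in the measures. If they are the laws of the predictions along $h$, then $W_q(h)\Psi_h$ is the probability of $h$ followed by $a_t=a$.

Suppose each $\mu_l$ has mass at most one and depends only on $l$ and $s_l$. Complete these measures to probability measures, and feed $\sigma$ predictions drawn from them. Prefixes of regular histories are regular, so Lemma A.1 gives, for every $j\le t$,
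$$\sum_{h=h_t\text{ regular}}W_q(h)\sum_a\Psi_h(\mu_0,\dots,\mu_t;a)\,e(s_j)\le\Lambda_j\le\Lambda_t.\tag{9}$$

**Lemma A.2.** *Let $\sigma$ be safe and let $h=h_t$ be regular.*

*(a) If each $\mu_l$ is supported on $J_{s_l}^k$, then $\Psi_h(\mu_0,\dots,\mu_t;a)=0$ for $a\notin I_{s_t}$.*

*(b) If $z_l\in Z_{s_l}$ for all $l\le t$, then for every $b\in J_{s_t}$,*
$$\sum_a\Psi_h(z_0^{\otimes k},\dots,z_t^{\otimes k};a)\,G_{s_t}(a,b)=0.$$

*Proof.* (a) Against the victim $y$, every term of (2) is nonpositive. It is negative when $a_t\notin I_{s_t}$. For $a\notin I_{s_t}$, safety therefore forces
$$W_y(h)\,\Psi_h(y_{s_0}^{\otimes k},\dots,y_{s_t}^{\otimes k};a)=0.$$
Now $W_y(h)>0$, and $y_s$ has support $J_s$. So the product of $\sigma$-factors vanishes whenever all $\xi_l\in J_{s_l}^k$.

(b) First assume that each $z_l$ has support exactly $J_{s_l}$. Put $z^\lambda=(1-\lambda)z_t+\lambda\mathbf 1_b$. This is a distribution on $J_{s_t}$ for small $\lambda$ of either sign. Consider the victim who plays $z_l$ at the prefix $h_l$ for $l<t$, plays $z^\lambda$ at $h$, and follows $y$ at all other histories.

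This victim never plays a gift. By (a) and induction, the adversary always stays in $I_s$. Hence only the history $h$ contributes to (2), and safety gives
$$0\le\lambda\,\omega\sum_a\Psi_h\big(z_0^{\otimes k},\dots,z_{t-1}^{\otimes k},(z^\lambda)^{\otimes k};a\big)\,G_{s_t}(a,b).$$
Here $\omega=\gamma^t\prod_{l<t}z_l(b_l)P(s_{l+1}\mid s_l,a_l,b_l)>0$. The sum is continuous in $\lambda$. It is nonnegative for $\lambda>0$ and nonpositive for $\lambda<0$, so it vanishes at $0$.

For general $z_l$, apply this to $(1-\eta)z_l+\eta y_{s_l}\in Z_{s_l}$ and let $\eta\downarrow0$. $\square$

We now bound the $t$-th term of (2). Let $\Omega_t$ be the event that there is no gift among $b_0,\dots,b_{t-1}$ or among the predictions at steps $0,\dots,t$.

**After a gift.** Let $T$ be the first step at which the victim's action or a prediction is a gift. On $\{T\ge l\}$, the history $h_l$ is almost surely regular, by Lemma A.2(a) and induction. A union bound over the $k+1$ draws at step $l$ gives
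$$\Pr(T=l)\le(k+1)\,\mathbb E[\mathbf 1\{T\ge l\}\theta(s_l)]\le(k+1)\Lambda_l.$$
The complement of $\Omega_t$ lies in $\{T\le t\}$. It therefore contributes at most $R(k+1)(t+1)\Lambda_t$.

**Before a gift.** Let $\mu_s$ be the restriction of $q_s^{\otimes k}$ to $J_s^k$, without renormalization. The contribution of $\Omega_t$ is
$$\sum_{h=h_t\text{ regular}}W_q(h)\sum_{a\in I_{s_t}}\Psi_h(\mu_{s_0},\dots,\mu_{s_t};a)\,G_{s_t}(a,q_{s_t}).\tag{10}$$
Choose $z_s\in Z_s$ with $\mathrm{TV}(q_s,z_s)=\delta(s)$, and put $\zeta_s=z_s^{\otimes k}$. Replace every $\mu_s$ in (10) by $\zeta_s$. By Lemma A.2, only the gifts in $q_{s_t}$ then contribute, and their mass is $\theta(s_t)\le e(s_t)$. By (9), the modified sum is at most $R\Lambda_t$.

It remains to bound the effect of this replacement. Since $\zeta_s$ is supported on $J_s^k$,
$$\|\mu_s-\zeta_s\|_1\le\|q_s^{\otimes k}-z_s^{\otimes k}\|_1\le2k\delta(s).$$
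So $|\mu_s-\zeta_s|=2k\delta(s)\nu_s$ for a nonnegative measure $\nu_s$ of mass at most one. Changing one argument at a time, we see that $\Psi_h$ changes by at most
$$2k\sum_{l\le t}\delta(s_l)\,\Psi_h(\mu_{s_0},\dots,\mu_{s_{l-1}},\nu_{s_l},\zeta_{s_{l+1}},\dots,\zeta_{s_t};a).$$
For $a\in I_s$, we have $|G_s(a,q_s)|=|Q_s(a,q_s)-Q_s(a,z_s)|\le R\delta(s)$. Also $2\delta(s_l)\delta(s_t)\le e(s_l)+e(s_t)$. For each $l$, apply (9) with $j=l$ and with $j=t$. This shows that (10) changes by at most $2kR(t+1)\Lambda_t$.

**Summation.** Adding the three bounds gives
$$\mathbb E\,G_{s_t}(a_t,q_{s_t})\le3R(k+1)(t+1)\Lambda_t.$$
The claim follows from (2), with $C=3RN\sum_{t\ge0}\gamma^t(t+1)^{|S|+1}<\infty$. $\square$

### A.6 Proof of Corollary 5

The inequality combines the two parts of Theorem 4 with $p=q$. Since $\pi^\circ$ is itself safe, they also show that $g^\circ(q)>0$ exactly when $\Lambda(q)>0$.

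If $z\in Z_s$, then by (1) the strategy $(1-\lambda)y_s+\lambda z$ is optimal for small $\lambda>0$. Uniqueness therefore gives $Z_s=\{y_s\}$.

The states reachable under $(x,y)$ are the endpoints of regular histories. If $q=y$ on all of them, then $\Lambda(q)=0$. Otherwise, take a shortest regular history ending at a state with $q_s\ne y_s$. It is simple and has $W_q=W_y>0$, so $\Lambda(q)>0$. $\square$

### A.7 Proof of Theorem 6

(a) Write $\rho=\rho^{p,q}=d\otimes q$ and $\tilde\rho=\rho^{p,p}=\tilde d\otimes p$, where $d,\tilde d$ are the state marginals. The Hellinger distance is a metric and does not increase under marginalization. Hence
$$H(d\otimes p,\,d\otimes q)\le H(d,\tilde d)+H(\tilde\rho,\rho)\le2H(\tilde\rho,\rho).$$
With $\bar\rho=(\rho+\tilde\rho)/2$, we have
$$\epsilon=\tfrac12\mathrm{KL}(\rho\|\bar\rho)+\tfrac12\mathrm{KL}(\tilde\rho\|\bar\rho)\ge\tfrac12H^2(\rho,\bar\rho)+\tfrac12H^2(\tilde\rho,\bar\rho)\ge\tfrac14H^2(\tilde\rho,\rho).$$
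Thus $\mathcal E(p,q)=R\,H^2(d\otimes p,d\otimes q)\le16R\epsilon$. Now apply Theorem 4(a).

(b) Being settled means
$$\epsilon+\beta g^\circ(p,p)\le\beta g^\circ(p,q).$$
Safety against the victim $p$ gives $g^\circ(p,p)\ge0$. Hence $\epsilon\le\beta g^\circ(p,q)$, which is the first bound. Substituting it into (a) gives the second.

(c) Fix $p$. The measures $\rho^{p,p'}$ form the occupancy polytope of a Markov decision process, on which $g^\circ(p,p')$ is affine. Since $q$ has full support, $\rho^{p,q}$ is positive on every coordinate that any member of this polytope uses. The Jensen–Shannon term is therefore strictly convex there, and the minimizing occupancy measure is unique.

The minimizing policies are those that agree with its conditional action distributions at every state of positive mass. They form a nonempty convex set. Since $\mathcal L_p(p')$ is jointly continuous, the map from $p$ to this set has a closed graph. Kakutani's fixed-point theorem gives the claim. $\square$

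### A.8 Proof of Proposition 7

Reveal the recorded play and the real play together, one step at a time. The real history up to $s_t$ uses only recorded actions from before step $t$. Given both histories up to their states at step $t$, the actions $\tilde b_t$ and $b_t$ are therefore independent, with laws $q_{\tilde s_t}$ and $q_{s_t}$.

If the recording is unused at step $t$, the conditional mean of $G_{s_t}(a_t,q_{s_t})$ is $G_{s_t}(x_{s_t},q_{s_t})\ge0$. If it is used, then by (6) the conditional mean is at least
$$\tfrac12\ell_{s_t}(q_{s_t},q_{s_t})\ge\tfrac12c_1e_{s_t}(q_{s_t}).$$

Let $h_n$ attain $\Lambda(q)$. In both plays, each action in $I_s$ always has conditional probability at least $\kappa$. So both plays follow $h_n$ with probability at least $(\kappa^{|S|}W_q(h_n))^2$. On that event the recording is used at step $n$. Since $e\ge e^2/2$, identity (2) gives a gain of at least
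$$\tfrac14c_1(\gamma\kappa^2)^{|S|}\Lambda(q)^2.\qquad\square$$
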